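# Quasi-polynomial approximation scheme for counting multiple knapsack solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the multiple knapsack problem (MKP) consists of $n$ items with sizes and $m$ bins with capacities. A feasible solution, or packing, puts some of the items into bins so that no bin is overfull. Jansen showed that a packing of almost maximum profit can be found efficiently for any number of bins. For counting the packings, or drawing one at random, the known methods take time exponential in $m$ or in $n$.

We give a randomized algorithm that approximates the number of packings within a factor $1\pm\epsilon$ in expected time $2^{O(\log^9(n+m))}\epsilon^{-2}\,poly(|I|)$, where $|I|$ is the input length. We also draw an exactly uniform packing in expected quasi-polynomial time. Sizes, capacities and the number of bins are arbitrary, and no capacity is relaxed. The main step shows that an entropy version of the configuration LP, which can be solved in deterministic polynomial time, determines the logarithm of the number of packings up to an additive $O(\log^9(n+m))$. The results extend to bin-dependent sizes if all bins order the items by size in the same way. Without such a condition approximate counting is NP-hard.

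## 1 Introduction

An instance $I$ of the multiple knapsack problem (MKP) has $n\ge1$ items with sizes $s_1,\dots,s_n$ and $m\ge 1$ bins with capacities $c_1,\dots,c_m$. All numbers are non-negative integers written in binary. A *packing* is a map $\sigma:\{1,\dots,n\}\to\{0,1,\dots,m\}$ with $\sum_{i:\sigma(i)=j}s_i\le c_j$ for $j=1,\dots,m$. Here $\sigma(i)=0$ means that item $i$ is left out. In the optimization problem the items also carry profits, and one looks for the most profitable packing. We study the number $Z(I)$ of all packings and the uniform distribution on them.

Computing $Z(I)$ is #P-hard already for one bin. A randomized approximation scheme takes $I$ and $\epsilon\in(0,1)$ and returns, with probability at least $3/4$, a number between $(1-\epsilon)Z(I)$ and $(1+\epsilon)Z(I)$. It is fully polynomial (an FPRAS) if its running time is polynomial in $|I|$ and $1/\epsilon$. It matters that items may be left out, since deciding whether some packing uses all items is strongly NP-complete.

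**Results.** For optimization the number of bins is no obstacle. Chekuri and Khanna [5] found a polynomial-time approximation scheme. Jansen [13] found an efficient one, and later reduced its running time to $2^{O(\log^4(1/\epsilon)/\epsilon)}+poly(n)$ [14].

Counting has been understood only for few bins. For one bin, Dyer et al. [8] gave a scheme with running time $2^{\tilde O(\sqrt n)}/\epsilon^2$. Morris and Sinclair [16] obtained the first FPRAS, and Dyer [7] a simpler one. Deterministic schemes [10, 18] and a subquadratic randomized scheme [9] followed. The methods of [7, 10, 16] allow several knapsack constraints, but the number of constraints enters the exponent. For MKP, Dyer's rounding applied to each bin takes time $n^{O(m)}\epsilon^{-2}poly(|I|)$, and dynamic programming over sets of items counts exactly in time $2^{O(n)}poly(|I|)$. We know of no subexponential algorithm for instances with $m=\Theta(n)$, even if each bin holds at most three items. The recent FPRAS for contingency tables [17] allows many constraints, but all their coefficients are 1.

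We obtain a scheme for every number of bins.

**Theorem 1.1** *There is a randomized approximation scheme for the number of packings of an MKP instance with expected running time $2^{O(\log^9(n+m))}\epsilon^{-2}\,poly(|I|)$. An exactly uniform packing can be generated in expected time $2^{O(\log^9(n+m))}\,poly(|I|)$.*

So approximate counting for MKP is not NP-hard, unless all of NP has randomized quasi-polynomial algorithms. We do not obtain an FPRAS, and its existence remains open. In polynomial time we obtain the following.

**Theorem 1.2** *There is a deterministic polynomial-time algorithm that computes $\ln Z(I)$ for an MKP instance up to an additive error $O(\log^9(n+m))$.*

In the generalized assignment problem the size of an item depends on the bin. We say that an instance *has $d$ orders* if its bins can be split into $d$ classes such that, for each class, one ordering of the items makes the sizes non-decreasing in all bins of the class. MKP has one order.

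**Theorem 1.3** *Theorems 1.1 and 1.2 hold for generalized assignment instances with $d$ orders ($d$ is given), with $d\log^9(n+m)$ in place of $\log^9(n+m)$. For arbitrary generalized assignment instances it is NP-hard to compute $\ln Z(I)$ up to an additive error $m$, even if $n=O(m)$.*

Every instance has $m$ orders. Hence the additive error depends optimally on $d$ up to logarithmic factors, unless $P=NP$.

**Techniques.** We start from the configuration LP used in [13], where the bins interact only through the average use of each item. We put a price on every item and let the bins draw their contents independently, with weights given by the prices. The prices for which every item is used once on average solve a convex program. We show that its value is close to $Z(I)$. For this we place one item in all possible ways and solve the program again. On average over the item, the new values add up to the old value with relative error $O(\log^8(n+m)/n)$.

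Three facts lead to this estimate. First, the contents of one bin have polynomially bounded density with respect to independent Poisson variables. Second, since all bins rank the items alike, the total interaction between the bins is logarithmic. Third, up to a logarithmic factor the items left out fluctuate at least as much as the contents of any single bin. This keeps the prices stable when an item is placed.

Estimating a coefficient by such a convex program, one variable at a time, is the method of Gurvits [11]. His argument needs real stable polynomials, and our generating functions are not stable. Related maximum entropy estimates are known for lattice points [3] and for permanents of matrices of low non-negative rank [1]. Our covariance calculation is in the spirit of spectral independence and localization [2, 6]. The final rejection sampler follows Huber [12].

**Organization of the paper.** Section 2 introduces the convex program and solves it. Section 3 analyzes the random contents of a single bin. In Section 4 we combine the bins and prove Theorems 1.1 and 1.2. Section 5 treats bin-dependent sizes.

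## 2 A relaxation of the counting problem

Let $M=\max\{n+m,M_0\}$, where $M_0$ is a sufficiently large absolute constant, and let $L=\ln M$. We keep $M$ fixed when items are removed from the input. All constants in $O(\cdot)$ are absolute. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|h\|_y^2=\sum_i y_ih_i^2$ for a vector $y\ge0$. For a random variable $X$ let $\|X\|_4=(\mathbb EX^4)^{1/4}$, and let $\mathbb E[X;\mathcal E]$ be the expectation of $X$ times the indicator of the event $\mathcal E$.

### 2.1 Convex program relaxation

We add a bin $0$ with capacity $c_0=\infty$ for the items that are left out. A *configuration* for capacity $c$ is a vector $a\in\mathbb Z_{\ge0}^n$ with $\langle s,a\rangle\le c$. It may contain several copies of an item. For prices $\rho\in\mathbb R_{\ge0}^n$ define

$$P(\rho,c)=\sum_{a:\,\langle s,a\rangle\le c}\ \prod_{i=1}^n\frac{\rho_i^{a_i}}{a_i!},\qquad G_I(\rho)=\prod_{j=0}^mP(\rho,c_j).$$

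The coefficient of $\rho_1\cdots\rho_n$ in $G_I$ is $Z(I)$. Our estimate for it is

$$V(I)=e^{-n}\inf_{\rho>0}\frac{G_I(\rho)}{\rho_1\cdots\rho_n}.$$

An instance without items has $V(I)=Z(I)=1$.

A *random configuration* $S$ for prices $\rho$ and capacity $c\ge0$ takes the value $a$ with probability proportional to the term of $a$ in $P(\rho,c)$. Thus $S$ is a vector of independent Poisson variables with means $\rho_i$, conditioned to fit. Let $x=\mathbb ES$, and let $F_i$ be the indicator that $S+e_i$ still fits. Comparing the terms of $a$ and $a-e_i$ gives, for every function $f$,

$$\mathbb E[S_i\,f(S-e_i)]=\rho_i\,\mathbb E[F_i\,f(S)].\tag{1}$$

In particular $x_i=\rho_i\mathbb EF_i\le\rho_i$. If $x_i>0$, the right side of (1) equals $x_i\mathbb E[f(S)\mid F_i=1]$. Given $F_i=1$, the vector $S$ is a random configuration for capacity $c-s_i$. If all prices are at most 1, repeated use of (1) therefore bounds every factorial moment of $S_i$ by $x_i$. It follows that

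$$\mathbb ES_i^2\le2x_i,\qquad\|S_i\|_4\le2,\qquad\mathbb E[S_iS_k^2]\le2x_i\rho_k\quad(k\ne i).\tag{2}$$

We write $S^j$, $x^j$ and $F_i^j$ for these objects in bin $j$.

**Lemma 2.1** *The infimum in $V(I)$ is attained. Optimal prices satisfy $\sum_{j=0}^m x_i^j=1$ and $\rho_i=1/\sum_{j=0}^m\mathbb EF_i^j\in[1/(m+1),1]$ for all $i$.*

**Proof:** Put $\rho_i=e^{\theta_i}$ and $\Psi(\theta)=\ln G_I(\rho)-\sum_i\theta_i-n$. This function is smooth and convex, since $G_I$ is an entire series with non-negative coefficients. Bin 0 contributes the factor $\exp(\sum_i\rho_i)$, and every other factor is at least 1. Hence $\Psi(\theta)\ge\sum_i(e^{\theta_i}-\theta_i-1)$, and $\Psi$ has a minimum. Its partial derivatives are $\sum_jx_i^j-1$. The claim follows from $x_i^j=\rho_i\mathbb EF_i^j$ and $F_i^0=1$. $\square$

So at optimal prices the distributions of the $S^j$ form a feasible solution of the configuration LP with repeated items allowed.

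### 2.2 How to solve the convex program?

**Lemma 2.2** *For $\eta\in(0,1)$, a rational number $\tilde V(I)\in[V(I),(1+\eta)V(I)]$ can be computed deterministically in time $poly(|I|,1/\eta)$.*

**Proof:** We first approximate $P(\rho,\cdot)$ for prices at most 1, by rounding step functions as in [10, 18]. Let $P_i$ be this function for the first $i$ items. It is non-decreasing, has values in $\{0\}\cup[1,e^n]$, and satisfies

$$P_i(c)=\sum_{r\ge0}\frac{\rho_i^r}{r!}\,P_{i-1}(c-rs_i).$$

Fix $\delta\in(0,1)$. By monotonicity, the terms with $r>\lceil1/\delta\rceil$ add up to at most $\delta$ times the first term. We drop them and round the non-zero values down to powers of $1+\delta$. Every function computed in this way is non-decreasing and has $O(n/\delta)$ steps. The total error is a factor of at most $(1+\delta)^{2n}$.

Since $x_i^j=\rho_iP(\rho,c_j-s_i)/P(\rho,c_j)$, we can compute $\Psi$ and its gradient to any inverse polynomial accuracy on the box $[-\ln(m+1),0]^n$. This box contains a minimum, and on it the partial derivatives lie in $[-1,m]$. Projected gradient descent therefore finds $\min\Psi=\ln V(I)$ to the required accuracy in $poly(n,m,1/\eta)$ steps. $\square$

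## 3 Instances with one bin

In this section $S$ is a random configuration for an arbitrary capacity $c\in[0,\infty]$ and arbitrary prices in $[1/M,1]$. The *weight* of the bin is

$$w=\frac1M+\mathbb E\max_i\rho_iF_i .$$

Note that $\|x\|_\infty\le w$. We show that the coordinates of $S$ are nearly Poisson and nearly pairwise uncorrelated, with total errors of $w$ times a power of $L$.

### 3.1 Comparison with independent variables

Let $\Pi_z$ be the distribution of independent Poisson variables with means $z_i$. Inequalities between distributions are meant pointwise. We use the Poincaré inequality for $a\sim\Pi_z$ and bounded $f$ [15, Chapter 18]:

$$\operatorname{Var}f(a)\le\sum_iz_i\,\mathbb E\,(f(a+e_i)-f(a))^2.$$

**Lemma 3.1** *There is a vector $z\in[0,1]^n$ such that the distribution of $S$ is at most $M^3\Pi_z$.*

**Proof:** If $a\sim\Pi_\rho$ fits with probability at least $1/2$, take $z=\rho$. Otherwise let $z_i=\rho_ie^{-\lambda s_i}$. By continuity we can choose $\lambda>0$ such that $a\sim\Pi_z$ fits with probability exactly $1/2$. The density of $S$ with respect to $\Pi_z$ is $\psi/\mathbb E\psi(a)$, where $\psi(a)=e^{-\lambda(c-\langle s,a\rangle)}\le 1$ if $a$ fits and $\psi(a)=0$ otherwise.

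The Poincaré inequality for the indicator of fitting gives

$$\frac14\le\sum_iz_i\Pr[\,c-s_i<\langle s,a\rangle\le c\,].$$

The items with $\lambda s_i>\ln(8M)$ contribute at most $1/8$. So for some item with $\lambda s_i\le\ln(8M)$ the probability is at least $1/(8M)$. On the corresponding event $\psi\ge1/(8M)$. Hence $\mathbb E\psi\ge(8M)^{-2}\ge M^{-3}$. $\square$

For non-negative vectors let $H(y,z)=\sum_i(\sqrt{y_i}-\sqrt{z_i})^2$. Then $\sqrt H$ is a metric, and

$$(y_i-z_i)^2\le4\max\{y_i,z_i\}\,(\sqrt{y_i}-\sqrt{z_i})^2.\tag{3}$$

**Lemma 3.2** *If a distribution with mean $y$ is at most $e^\beta\Pi_z$, then $H(y,z)\le\beta$.*

**Proof:** For every $g\in\mathbb R^n$, Jensen's inequality gives $\langle g,y\rangle\le\beta+\sum_iz_i(e^{g_i}-1)$. Optimizing over $g$ yields $\sum_i(y_i\ln(y_i/z_i)-y_i+z_i)\le\beta$. Now use $y_i\ln(y_i/z_i)\ge2y_i-2\sqrt{y_iz_i}$. $\square$

**Lemma 3.3** *Let $T,T'$ be independent vectors with mean $y$ and a common distribution that is at most $M^3\Pi_z$, where $z\in[0,1]^n$. For functions $g_i$ put $\Delta_i=g_i(T_i)-g_i(T_i')$ and $\Delta=\sum_i\Delta_i$.*

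*(a) For every event $\mathcal E$ we have $\mathbb E[\Delta^2;\mathcal E]\le O(L)\sum_i\mathbb E[\Delta_i^2;\mathcal E]+M^{-50}\|\Delta\|_4^2$.*

*(b) If $|g_i(r)-g_i(0)|\le|v_i|\,r$ for all $i$ and $r$, then $|\Delta|=O(\sqrt L\,\|v\|_y+L\|v\|_\infty)$ except with probability $M^{-100}$.*

**Proof:** An event of probability at most $M^{-106}$ under $\Pi_z\times\Pi_z$ has true probability at most $M^{-100}$. Under $\Pi_z\times\Pi_z$ the $\Delta_i$ are independent and symmetric.

(a) Under the product distribution, condition on the values $|\Delta_i|$ and apply Hoeffding's inequality to the signs. This shows that $\Delta^2\le220L\sum_i\Delta_i^2$, except on an event of true probability at most $M^{-100}$. On that event use the Cauchy-Schwarz inequality.

(b) We have $|\Delta_i|\le|v_i|(T_i+T_i')$. Under the product distribution, for $0\le\theta\le 1/\|v\|_\infty$,

$$\mathbb Ee^{\theta\Delta_i}\le\mathbb E\cosh(\theta v_i(T_i+T_i'))\le1+O(\theta^2v_i^2z_i).$$

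Markov's inequality with $\theta=\min\{\sqrt L/\|v\|_z,\,1/\|v\|_\infty\}$ gives the claim with $\|v\|_z$ in place of $\|v\|_y$. Finally $z_i\le2y_i+2(\sqrt{y_i}-\sqrt{z_i})^2$, so Lemma 3.2 gives $\|v\|_z^2\le2\|v\|_y^2+6L\|v\|_\infty^2$. $\square$

**Lemma 3.4** *Every function $X$ of $S$ with $\|X\|_4<\infty$ satisfies*

$$\sum_i\operatorname{Var}\mathbb E[X\mid S_i]\le O(L)\operatorname{Var}X+M^{-40}\|X\|_4^2.$$

**Proof:** Let $g_i=\mathbb E[X\mid S_i]$ and $D=\sum_i\operatorname{Var}g_i$. We may assume that $D>M^{-40}\|X\|_4^2$. In Lemma 3.3(a) we have $\|\Delta\|_4\le2M\|X\|_4$, so $\operatorname{Var}\sum_ig_i=\frac12\mathbb E\Delta^2=O(L)D$. Since $D=\operatorname{Cov}(X,\sum_ig_i)$, we get $D^2\le O(L)\,D\operatorname{Var}X$. $\square$

### 3.2 Revealing a part of the configuration

Let $t\in[0,1]^n$. We reveal each copy of item $i$ in $S$ independently with probability $t_i$. Let $T$ be the vector of revealed copies, and put $b_i=\rho_i\mathbb E[F_i\mid T]$. Then $0\le b_i\le1$, $\mathbb Eb=x$ and $\mathbb E\|b\|_\infty\le w$.

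**Lemma 3.5** $\ \mathbb E\sum_i(1-t_i)(b_i-x_i)^2=O(Lw)$.

**Proof:** Products of vectors are taken coordinatewise. Given $T$, the vector $S-T$ is a random configuration for prices $(\mathbf 1-t)\rho$ and capacity $c-\langle s,T\rangle$. By (1) its mean is $(\mathbf 1-t)b$.

With $z$ from Lemma 3.1, the distribution of $(T,S-T)$ is at most $M^3\,\Pi_{tz}\times\Pi_{(\mathbf 1-t)z}$. Call a value $\tau$ of $T$ bad if $\Pr[T=\tau]<M^{-100}\Pi_{tz}(\tau)$. The bad values have total probability at most $M^{-100}$, so they contribute at most $M^{-99}\le w$.

Given any other value, the distribution of $S-T$ is at most $M^{103}\Pi_{(\mathbf 1-t)z}$. Lemma 3.2, applied to this distribution and to $S$, gives $\sum_i(1-t_i)(\sqrt{b_i}-\sqrt{x_i})^2=O(L)$. By (3) the sum in the lemma is then $O(L)(\|b\|_\infty+\|x\|_\infty)$. Now take expectations. $\square$

**Lemma 3.6** $\ \sum_{i\ne k}\operatorname{Var}\mathbb E[S_k\mid S_i]=O(L^2w)$.

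**Proof:** Let $R$ be a set of items and let $t$ be its indicator vector. For $i\in R$ and $k\notin R$ we have $\mathbb E[S_k\mid S_i]=\mathbb E[b_k\mid S_i]$. Lemmas 3.4 and 3.5 give

$$\sum_{k\notin R}\sum_{i\in R}\operatorname{Var}\mathbb E[S_k\mid S_i]\le O(L)\sum_{k\notin R}\operatorname{Var}b_k+M^{-39}=O(L^2w).$$

For a uniformly random $R$, each ordered pair $i\ne k$ occurs on the left with probability $1/4$. $\square$

Let $\operatorname{Po}(\mu)$ denote a Poisson variable with mean $\mu$, and $d_{TV}$ the total variation distance.

**Lemma 3.7** $\ \sum_id_{TV}(S_i,\operatorname{Po}(x_i))=O(Lw)$.

**Proof:** The sum is zero if $c=\infty$, so let $c$ be finite. Choose functions $f_i$ with values in $\{0,1\}$ such that the $i$-th distance equals $\mathbb Ef_i(S_i)-\mathbb Ef_i(\operatorname{Po}(x_i))$. We reveal all copies with the same probability $t\in[0,1]$ and define

$$f_{i,t}(r)=\mathbb Ef_i\big(r+\operatorname{Po}((1-t)x_i)\big),\qquad g_{i,t}(r)=f_{i,t}(r+1)-f_{i,t}(r)\in[-1,1].$$

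Let $\varphi(t)=\sum_i\mathbb Ef_{i,t}(T_i)$. We have to bound $\varphi(1)-\varphi(0)$.

We have $\partial_tf_{i,t}=-x_ig_{i,t}$. Given $S$, the variable $T_i$ has the binomial distribution $\operatorname{Bin}(S_i,t)$. Differentiating this distribution contributes $\mathbb E[S_i\,g_{i,t}(\operatorname{Bin}(S_i-1,t))]$, which equals $\mathbb E[b_i\,g_{i,t}(T_i)]$ by (1). Let $T'$ be an independent copy of $T$. Since $\mathbb Eb=x$, we obtain

$$\varphi'(t)=\mathbb E\sum_i(b_i-x_i)\big(g_{i,t}(T_i)-g_{i,t}(T_i')\big).\tag{4}$$

Fix $t<1$. The vector $b$ depends on $T$ only through the remaining capacity $c'=c-\langle s,T\rangle$, namely

$$b_i=\rho_i\,P((1-t)\rho,\,c'-s_i)\,/\,P((1-t)\rho,\,c').$$

The $n$ numerators and the denominator, without the factors $\rho_i$, are monotone in $c'$ with values in $\{0\}\cup[1,e^M]$. So $[0,c]$ splits into at most $M^6$ intervals, on each of which every one of these functions vanishes or varies by a factor of at most $e^{1/M^3}$. Let $\tilde b$ be the value of $b$ at a fixed point of the interval that contains $c'$. Then $\tilde b$ takes at most $M^6$ values, and $\|b-\tilde b\|_\infty=O(M^{-3})$. Replacing $b$ by $\tilde b$ changes (4) by $O(M^{-2})$.

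The distribution of $T$ is at most $M^3\Pi_{tz}$, and the coordinates of its mean are at most $w$. Apply Lemma 3.3(b) to each possible value of $\tilde b$, with $v=2(\tilde b-x)$. Except with probability $M^{-94}$, the modified sum in (4) is

$$O\big(\sqrt{Lw}\,\|\tilde b-x\|_2+L\|\tilde b-x\|_\infty\big),$$

and it is always at most $2M$. By Lemma 3.5, $\mathbb E\|\tilde b-x\|_2=O(\sqrt{Lw/(1-t)})$. Also $\mathbb E\|\tilde b-x\|_\infty=O(w)$. Hence $\varphi'(t)\le O(Lw/\sqrt{1-t})$, and integration finishes the proof. $\square$

## 4 General instance

Let $I$ be the input instance, or an instance with $n\ge1$ items obtained from it by placing some items. Let $\rho$ be optimal prices for $I$, and let $S^0,\dots,S^m$ be independent random configurations for its bins. The vector $N=\sum_jS^j$ counts how often each item is used. Lemma 2.1 gives $\mathbb EN=\mathbf 1$. Let $\Sigma$ be the covariance matrix of $N$. Because of bin 0 we have $h^T\Sigma h\ge\|h\|_\rho^2$ for all $h$. Since all prices are at least $1/M$, we also have $\|h\|_1\le M\|h\|_\rho$.

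### 4.1 Using the order of the items

The next lemma is the only place where the sizes in different bins are compared.

**Lemma 4.1** *The weights of the bins satisfy $\sum_{j=0}^mw_j\le W$, where $W=L+2$.*

**Proof:** Number the items so that $s_1\le\dots\le s_n$. Then $F_1^j\ge\dots\ge F_n^j$ for every $j$, and $\rho_1\le\dots\le\rho_n$ by Lemma 2.1. With $\rho_0=0$ this gives $\max_i\rho_iF_i^j=\sum_i(\rho_i-\rho_{i-1})F_i^j$. Since $\sum_j\mathbb EF_i^j=1/\rho_i$, we get

$$\sum_jw_j\le1+\sum_i\frac{\rho_i-\rho_{i-1}}{\rho_i}\le2+\ln\frac{\rho_n}{\rho_1}\le2+L.\qquad\square$$

Let $C_i=(S_i^0,\dots,S_i^m)$. As the bins are independent, summing Lemmas 3.7 and 3.6 over the bins yields

$$\sum_id_{TV}(N_i,\operatorname{Po}(1))=O(LW),\tag{5}$$

$$\sum_{i\ne k}\operatorname{Var}\mathbb E[N_k\mid C_i]=O(L^2W).\tag{6}$$

**Lemma 4.2** *The matrix $\Sigma$ has $O(L^2W)$ eigenvalues below $1/4$.*

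**Proof:** We have $\Sigma_{ii}\ge\Pr[N_i\ne1]$. Since $1-1/e>1/2$, the bound (5) shows that all but $O(LW)$ diagonal entries are at least $1/2$.

By (2), $\Sigma_{ii}\le2$. For $k\ne i$ we have $\Sigma_{ik}=\operatorname{Cov}(N_i,\mathbb E[N_k\mid C_i])$, so (6) gives $\sum_{i\ne k}\Sigma_{ik}^2=O(L^2W)$. Thus the off-diagonal part of $\Sigma$ has $O(L^2W)$ eigenvalues below $-1/4$. It follows that $h^T\Sigma h\ge\|h\|_2^2/4$ on a subspace of codimension $O(L^2W)$. $\square$

### 4.2 Placing one item

For $s_i\le c_j$, let $I_{ij}$ be the instance obtained by deleting item $i$ and reducing $c_j$ by $s_i$. Sums over $i$ and $j$ range over these pairs, including $j=0$. For every $i$ we have $Z(I)=\sum_jZ(I_{ij})$.

Let $A_{ij}$ be the event that $N_i=S_i^j=1$, and let $p_{ij}=\Pr[A_{ij}]$. Then $\sum_jp_{ij}=\Pr[N_i=1]$. If we condition on $A_{ij}$ and drop coordinate $i$, the vectors $S^0,\dots,S^m$ become independent random configurations for the bins of $I_{ij}$, still with the old prices. Let $\Sigma^{ij}$ be the covariance matrix of their sum, and let

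$$u_{ij}=\mathbb E[N-\mathbf 1\mid A_{ij}].$$

Coordinate $i$ of $u_{ij}$ is zero. We identify vectors whose coordinate $i$ is zero with vectors indexed by the items of $I_{ij}$.

**Lemma 4.3** *We have $V(I_{ij})=e\,p_{ij}\,\kappa_{ij}\,V(I)$, where*

$$\kappa_{ij}=\min_{g:\,g_i=0}\mathbb E\big[e^{\langle g,N-\mathbf 1\rangle}\mid A_{ij}\big]\le1.$$

*The minimum is attained at a vector with $\|g\|_\infty\le L$.*

**Proof:** Put $\rho_k'=\rho_ke^{g_k}$ for $k\ne i$. By the definitions,

$$\frac{G_{I_{ij}}(\rho')}{\prod_{k\ne i}\rho_k'}=\frac{G_I(\rho)}{\prod_k\rho_k}\ \mathbb E\big[e^{\langle g,N-\mathbf 1\rangle};A_{ij}\big].$$

Minimize over $g$. The bound on $g$ follows from Lemma 2.1 for $I$ and $I_{ij}$. $\square$

The factor $\kappa_{ij}$ is the loss caused by adjusting the prices. We first show that the imbalances $u_{ij}$, which the new prices have to remove, are small on average.

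**Lemma 4.4** $\ \sum_{i,j}p_{ij}\,u_{ij}^T\Sigma^{-1}u_{ij}=O(L^3W)$.

**Proof:** Let $B=\sum_{i,j}p_{ij}u_{ij}u_{ij}^T$. For fixed $i$, the events $A_{ij}$ are distinct values of $C_i$. Hence (6) gives $\operatorname{tr}B=O(L^2W)$. For the same reason, for every $h$,

$$h^TBh\le\sum_i\operatorname{Var}\mathbb E[\langle h,N\rangle\mid C_i]=\sum_j\sum_i\operatorname{Var}\mathbb E[\langle h,S^j\rangle\mid S_i^j]\le O(L)\,h^T\Sigma h.$$

The last step is Lemma 3.4. Its error terms are absorbed because $\|\langle h,S^j\rangle\|_4^2\le4M^2\|h\|_\rho^2\le4M^2h^T\Sigma h$.

The sum in the lemma equals $\operatorname{tr}(\Sigma^{-1}B)=\sum_vv^TBv/v^T\Sigma v$, where $v$ runs through an orthonormal eigenbasis of $\Sigma$. By Lemma 4.2 there are $O(L^2W)$ terms with eigenvalue below $1/4$, and each of them is $O(L)$. The other terms add up to at most $4\operatorname{tr}B$. $\square$

### 4.3 Adjusting the prices

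The next two lemmas use bin 0 to control the other bins. The first says that placing an item cannot destroy the variance in any direction.

**Lemma 4.5** *If $h_i=0$, then $h^T\Sigma h\le O(L)\,h^T\Sigma^{ij}h$.*

**Proof:** Bin 0 gives $h^T\Sigma^{ij}h\ge\|h\|_\rho^2$, also when $j=0$. Fix a bin $\ell$, let $S,S'$ be independent copies of $S^\ell$, and put $\Delta=\langle h,S-S'\rangle$. Then $\mathbb E\Delta^2=2\operatorname{Var}\langle h,S\rangle$ and $\|\Delta\|_4\le4M\|h\|_\rho$.

For $\ell=j$, Lemma 3.3(a) and (2) give $\operatorname{Var}\langle h,S\rangle=O(L)\|h\|_\rho^2$.

For $\ell\ne j$ we have $\mathbb E[\Delta^2;S_i=S_i'=0]\le2\operatorname{Var}(\langle h,S\rangle\mid S_i=0)$. Moreover, by Lemma 3.3(a) and (2),

$$\mathbb E[\Delta^2;S_i\ge1]\le O(L)\sum_{k\ne i}h_k^2\,\mathbb E\big[S_i(S_k^2+S_k'^2)\big]+M^{-40}\|h\|_\rho^2\le\big(O(L)\,x_i^\ell+M^{-40}\big)\|h\|_\rho^2.$$

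The same bound holds for the event $S_i'\ge1$.

Now sum over the bins. The conditional variances add up to at most $h^T\Sigma^{ij}h$, and $\sum_\ell x_i^\ell=1$. Therefore $h^T\Sigma h\le h^T\Sigma^{ij}h+O(L)\|h\|_\rho^2$. $\square$

**Lemma 4.6** $\ 1-\kappa_{ij}\le O(L^3)\,u_{ij}^T(\Sigma^{ij})^{-1}u_{ij}+M^{-10}$.

**Proof:** Throughout this proof we condition on $A_{ij}$ and drop item $i$. In particular, $x^\ell$ denotes the conditional mean of $S^\ell$. Put $u=u_{ij}$, $h=(\Sigma^{ij})^{-1}u$ and $\delta^2=\langle h,u\rangle=h^T\Sigma^{ij}h$. We may assume that $\delta\le\gamma L^{-3/2}$ for a small absolute constant $\gamma>0$, since otherwise the claim is trivial. Bin 0 gives $\|h\|_\rho\le\delta$.

First we bound $\|h\|_\infty$. For each item $k$ we have $\sum_\ell x_k^\ell=1+u_k$. The Cauchy-Schwarz inequality and (2) give $u_k^2\le\delta^2\Sigma^{ij}_{kk}\le2\delta^2(1+u_k)$, so $|u_k|\le2\delta$. For $x_k^\ell>0$ let $y^{\ell k}=\mathbb E[S^\ell\mid F_k^\ell=1]$. By (1),

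$$u_k=\sum_\ell\operatorname{Cov}(S_k^\ell,\langle h,S^\ell\rangle)=(1+u_k)h_k+\sum_\ell x_k^\ell\,\langle h,y^{\ell k}-x^\ell\rangle.\tag{7}$$

The event $F_k^\ell=1$ has probability at least $x_k^\ell$. Lemmas 3.1 and 3.2 therefore give $H(y^{\ell k},x^\ell)=O(L+\ln(1/x_k^\ell))$. Both vectors are at most $\rho$, so (3) and the Cauchy-Schwarz inequality give

$$|\langle h,y^{\ell k}-x^\ell\rangle|\le2\|h\|_\rho\sqrt{H(y^{\ell k},x^\ell)}=O\Big(\delta\sqrt{L+\ln(1/x_k^\ell)}\Big).$$

For $0<\xi\le1$ we have $\xi\sqrt{\ln(1/\xi)}\le\xi\sqrt{2L}+1/M$, as one sees by comparing $\xi$ with $M^{-2}$. Hence the last sum in (7) is $O(\sqrt L\,\delta)$ in absolute value, and $\|h\|_\infty=O(\sqrt L\,\delta)$.

Next let $X_\ell=\langle h,S^\ell-x^\ell\rangle$, so that $\sum_\ell\mathbb EX_\ell^2=\delta^2$. By Lemma 3.3(b), two independent copies of $X_\ell$ differ by at most $O(L^{3/2}\delta)\le1/2$, except with probability $M^{-100}$. Chebyshev's inequality gives $\Pr[X_\ell\le1/2]\ge1/2$. Thus $\Pr[X_\ell>1]\le2M^{-100}$.

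Reweighting each bin by $1-X_\ell$ removes the imbalance. Indeed, the vectors $\mu^\ell=\mathbb E[(1-X_\ell)S^\ell]$ satisfy

$$\sum_\ell\mu^\ell=\mathbf 1+u-\Sigma^{ij}h=\mathbf 1.$$

Let $g$ be the minimizer from Lemma 4.3 and put $Y_\ell=\langle g,S^\ell-\mu^\ell\rangle$. Then $\kappa_{ij}=\prod_\ell\mathbb Ee^{Y_\ell}$ and $\mathbb E[(1-X_\ell)Y_\ell]=0$. For all real $Y$ and all $\phi\ge0$,

$$e^Y\ge\phi Y+\phi-\phi\ln\phi\ge\phi Y+1-(\phi-1)^2.$$

With $\phi=\max\{1-X_\ell,0\}$ this gives

$$\mathbb Ee^{Y_\ell}\ge1-\mathbb EX_\ell^2-\mathbb E[\,|X_\ell Y_\ell|\,;X_\ell>1].$$

By (2) we have $\|\mu^\ell\|_\infty\le2$, $\|X_\ell\|_4=O(M)$ and $\|Y_\ell\|_4=O(ML)$. So Hölder's inequality bounds the last expectation by $M^{-40}$. Multiplying over the bins yields $\kappa_{ij}\ge1-\delta^2-M^{-39}$. $\square$

**Lemma 4.7** *There are positive integers $K_1=O(LW)$ and $K_2=O(L^7W)$, depending only on $L$ and $W$, such that*

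$$\Big(1-\frac{K_2}n\Big)V(I)\ \le\ \frac1n\sum_{i,j}V(I_{ij})\ \le\ \Big(1+\frac{K_1}n\Big)V(I).$$

**Proof:** By (5), $|e\sum_{i,j}p_{ij}-n|=O(LW)$. Together with Lemma 4.3 this proves the upper bound.

For the lower bound take $u,h,\delta$ as in the previous proof. By Lemma 4.5,

$$\delta^4=\langle h,u\rangle^2\le(h^T\Sigma h)(u^T\Sigma^{-1}u)\le O(L)\,\delta^2\,u^T\Sigma^{-1}u.$$

So $\delta^2\le O(L)\,u^T\Sigma^{-1}u$. Lemmas 4.6 and 4.4 now give $\sum_{i,j}p_{ij}(1-\kappa_{ij})=O(L^7W)$, and Lemma 4.3 finishes the proof. $\square$

### 4.4 Counting and sampling the packings

**Lemma 4.8** $\ e^{-O(L^8W)}\,V(I)\le Z(I)\le e^{O(L^2W)}\,V(I)$.

**Proof:** We have $Z(I)=\frac1n\sum_{i,j}Z(I_{ij})$. By Lemma 4.7 and induction on $n$,

$$Z(I)\le V(I)\prod_{r=1}^n(1+K_1/r)\le e^{K_1(1+L)}V(I).$$

For the lower bound, note that $Z(I)\ge1$. With all prices equal to $1/(m+1)$ we have $G_I\le e^n$, so $V(I)\le(m+1)^n$. Hence $Z(I)\ge M^{-2K_2}V(I)$ whenever $n\le2K_2$. For larger $n$, Lemma 4.7 and induction give

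$$\frac{Z(I)}{V(I)}\ge M^{-2K_2}\prod_{2K_2<r\le n}\Big(1-\frac{K_2}r\Big)\ge e^{-O(K_2L)}.\qquad\square$$

Since $W=O(L)$, Lemmas 2.2 and 4.8 prove Theorem 1.2.

For Theorem 1.1, let $\tilde V$ be the output of Lemma 2.2 with $\eta=1/M$, and let $\tilde V=1$ for instances without items. For an instance $J$ with $n'$ items define

$$U(J)=\tilde V(J)\prod_{r=1}^{n'}\Big(1+\frac1M\Big)\Big(1+\frac{K_1}r\Big).$$

If $n'\ge1$, the upper bound in Lemma 4.7 shows that some item $i$ satisfies $\sum_jU(J_{ij})\le U(J)$. One trial of the algorithm consists of the following steps:

1. Let $J$ be the input instance $I$.
2. While $J$ has items:
   - (2.1) compute all values $U(J_{ij})$ and take the first item $i$ with $\sum_jU(J_{ij})\le U(J)$;
   - (2.2) choose bin $j$ with probability $U(J_{ij})/U(J)$, and with the remaining probability stop and report failure;
   - (2.3) put item $i$ into bin $j$ and replace $J$ by $J_{ij}$.
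3. Output the packing.

A trial takes expected polynomial time, including the generation of the rational probabilities from random bits. Each packing corresponds to exactly one successful run, and the probabilities along this run multiply to $1/U(I)$. So a successful trial outputs an exactly uniform packing.

We have $U(I)\le e^{O(L^2W)}V(I)$. By Lemma 4.8 the success probability $Z(I)/U(I)$ is therefore at least a known number $q=e^{-O(L^8W)}$. To sample, we repeat until a trial succeeds, which takes at most $1/q$ trials in expectation. To count, we run $\lceil4/(q\epsilon^2)\rceil$ trials and output $U(I)$ times the fraction of successes. By Chebyshev's inequality the relative error is at most $\epsilon$ with probability at least $3/4$. As $1/q=2^{O(L^9)}$, this proves Theorem 1.1.

## 5 Instances with bin-dependent sizes

Now let each bin have its own size vector, and use that vector in its factor of $G_I$ and in the definition of $I_{ij}$. Sections 2 and 3 treat the sizes of each bin separately, so they remain valid. The same is true for Section 4, apart from Lemma 4.1. Placing an item does not increase the number of orders. The first part of Theorem 1.3 therefore follows from the next lemma.

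**Lemma 5.1** *For an instance with $d$ orders, Lemma 4.1 holds with $W=2+d(1+L)$.*

**Proof:** Fix a class $\mathcal B$ of bins and number the items in its order. The numbers $\pi_i=1/(1+\sum_{j\in\mathcal B}\mathbb EF_i^j)$ are non-decreasing, and $\rho_i\le\pi_i\le1$ by Lemma 2.1. With $\pi_0=0$ we get, as before,

$$\sum_{j\in\mathcal B}\mathbb E\max_i\rho_iF_i^j\le\sum_i(\pi_i-\pi_{i-1})\sum_{j\in\mathcal B}\mathbb EF_i^j\le\sum_i\frac{\pi_i-\pi_{i-1}}{\pi_i}\le1+L.$$

Bin 0 and the terms $1/M$ in the weights add at most 2. $\square$

**Lemma 5.2** *For generalized assignment instances with $n=O(m)$ it is NP-hard to compute $\ln Z(I)$ up to an additive error $m$.*

**Proof:** There is a constant $\alpha>0$ for which it is NP-hard to compute the maximum cut of a cubic graph on $m$ vertices up to an additive error $\alpha m$ [4]. Take such a graph with edge set $E$, and let $r$ be a large even constant.

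Every vertex becomes a bin of capacity $3r$ with $3^{3r/2}$ private items of size $3r$. Every edge becomes $r$ items that have size 1 in the bins of its two endpoints. All other sizes are $3r+1$. Then $n=O(m)$.

Consider the packings in which exactly the bins of a set $Q$ hold a private item. These bins are full, and every other bin has room for all items of its edges. Suppose that $\chi(Q)$ edges have one endpoint in $Q$ and $\nu(Q)$ edges have none. Then $3|Q|=2|E|-\chi(Q)-2\nu(Q)$, and the number of these packings is

$$3^{3r|Q|/2}\;2^{r\chi(Q)}\;3^{r\nu(Q)}=3^{r|E|}\,(2/\sqrt3)^{r\chi(Q)}.$$

Summing over all $Q$ shows that $\ln Z(I)$ differs from $r|E|\ln3+r\ln(2/\sqrt3)\max_Q\chi(Q)$ by at most $m\ln2$. An estimate of $\ln Z(I)$ with error $m$ therefore gives the maximum cut with error $O(m/r)$, which is at most $\alpha m$ for large $r$. $\square$

This completes the proof of Theorem 1.3.
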